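# From grouping to encoding: Breaking the quartic barrier of local measurement designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A molecular Hamiltonian on $n$ spin orbitals has up to $\Theta(n^4)$ Pauli terms. Entangling measurements cover them with $\Theta(n^2)$ settings, while designs built from local Pauli bases have retained the quartic scaling. We determine when a fixed fermion-to-qubit mapping allows local measurements to do polynomially better. For every ternary-tree mapping, including Jordan–Wigner and Bravyi–Kitaev, the optimal number of bases and the worst-case variance are both $\Theta(n^4)$. For any mapping with $r$ ancillas and Pauli weight $w$, both are $\Omega(n^4/[w^2(w+r)^2])$. Either resource breaks the barrier. Without ancillas, we construct a mapping for which $O(n^{19/5})$ local bases measure every molecular Hamiltonian, with variance $O(n^{39/10})$ on every state. With $2\le r\le n\log n$ ancillas and logarithmic weight, we obtain variance $O(n^4\log^2r/r^2)$, which is optimal up to logarithmic factors at that weight. A polynomial improvement is therefore possible exactly when the weight or the ancilla count is allowed to grow polynomially.

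## I. Introduction

The variational quantum eigensolver estimates a molecular energy from repeated measurements of an encoded fermionic state. Terms that commute qubit-wise (QWC) can share a local Pauli basis, which requires no entangling gates at readout. In molecular tests, QWC grouping reduces the number of bases by only about a factor of three [1]. If an entangling circuit may change between shots, $\Theta(n^2)$ settings suffice for all two-electron terms [2,3], and this scaling is optimal for single-copy measurements [4].

Considerable effort has gone into closing this gap through better local designs. Coefficient splitting lets overlapping groups share terms [5]. Zhao, Yao, Sun, and Li [6] use the jointly optimized estimator to construct additional bases, reducing variance by 18%–23% under the Bravyi–Kitaev (BK) mapping. Their search is greedy and leaves the optimum over all QWC groups undetermined. Zahariev and Glezakou [7] certify that optimum numerically for systems of up to ten qubits.

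The known asymptotic results concern particular mappings or protocols. Clinton *et al.* bound the number of QWC rounds under the Jordan–Wigner (JW) mapping [8]. Uniformly random Pauli shadows have worst-case variance $\Omega(n^4)$ under every ancilla-free mapping [3]. The ternary-tree protocol of Ref. [9] was originally claimed to reach quadratic scaling, but its guarantee is quartic [10]. To our knowledge, no ancilla-free mapping was known to admit a polynomial improvement, and no bound excluded one for general mappings of low weight.

We ask whether the quartic cost comes from the search for groups, from the mapping, or from locality itself. The answer is the mapping. Table I summarizes the results.

**Table I.** Number of local bases $L$ and worst-case variance coefficient $V$, defined in Section II. Here $R=\min\{n,(r+2)/\log_2(r+2)\}$.

| Mapping | $L$ | $V$ | Theorem |
|---|---|---|---|
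| Every ternary tree | $\Theta(n^4)$ | $\Theta(n^4)$ | 1 |
| Every mapping with $r$ ancillas and weight $w$ | $\Omega\big(n^4/[w^2(w+r)^2]\big)$ | same bound | 1 |
| Construction without ancillas | $O(n^{19/5})$ | $O(n^{39/10})$ | 2 |
| Construction with at most $r$ ancillas and $w=O(\log n)$ | $O(n^4R^{-2}\log n)$ | $\Theta(n^4/R^2)$ | 3 |

The ancilla-free construction adapts the coordinate-flipping construction of induced matchings due to Alon, Moitra, and Sudakov [11]. The added difficulty is that fermionic signs require one orientation of all mode pairs that is consistent with every matching. The construction with ancillas is related to graph-based fermionic codes [12,13]. Disjoint paths in such codes have been used to parallelize gates [14], and using ancilla measurements in place of Clifford gates is familiar from measurement-based computation [15].

Section II defines the design problem, and Section III proves the lower bounds. Sections IV and V give the two constructions. Section VI discusses their scope. The appendices contain the statistical arguments.

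## II. Problem formulation

### A. Mappings and measurement groups

Let $N=2n$. A *mapping with $r$ ancillas* consists of pairwise anticommuting Hermitian Pauli strings $\gamma_1,\dots,\gamma_N$ on $n+r$ qubits, and a stabilizer group $\mathcal S$ with $r$ independent generators that commute with every $\gamma_i$. States are supported on the code space, whose projector is $\Pi$. The *weight* $w$ is the largest support size of a $\gamma_i$. The mapping is the same in every shot.

For a set $S\subseteq[N]$ of even size, let $\gamma_S$ be the product of its Majorana operators, with a phase that makes it Hermitian. Two such products commute exactly when their index sets have even intersection. Let $\mathcal P$ be the family of all four-element sets, and put $N_P=\binom N4$. We consider
$$
H=\sum_{S\in\mathcal P}c_S\gamma_S ,\qquad c_S\in\mathbb R. \tag{1}
$$
A molecular Hamiltonian also has a constant and $O(n^2)$ quadratic terms. Measuring these separately does not affect any upper bound below.

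A basis $b\in\{X,Y,Z\}^{n+r}$ *measures* $S$ if $Q\gamma_S$ is diagonal in $b$ for some $Q\in\mathcal S$. The group $G_b\subseteq\mathcal P$ contains all terms measured by $b$. We write $L$ for the least number of bases whose groups cover $\mathcal P$.

### B. Estimator variance

We use the objective of Ref. [6] with every local Pauli basis available. Let $\Gamma_b$ be the covariance matrix of the terms of $G_b$ in the state $\rho$. A design assigns shot fractions $a_b$ and coefficient vectors $x_b$, supported on $G_b$, with $\sum_ba_b=1$ and $\sum_bx_b=c$. Define
$$
\Phi^\star(c,\rho)=\inf_{a,x}\sum_b\frac{x_b^T\Gamma_bx_b}{a_b},
\qquad
V=\sup_{\|c\|_2=1,\ \rho}\Phi^\star(c,\rho). \tag{2}
$$
The optimal variance with $M$ shots is $\Phi^\star/M$ under continuous allocation. Measuring terms separately gives $\Phi^\star\le\|c\|_1^2$, so $L,V\le N_P$.

We use two published results. The Ray-Chaudhuri–Wilson theorem [16] implies that a family of four-element subsets of a $u$-element set, with pairwise intersections of size 0 or 2, has at most $\binom u2$ members. Terms in one group commute, so
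$$
|\{S\in G_b:S\subseteq U\}|\le\binom{|U|}2\quad\text{for every }U\subseteq[N]. \tag{3}
$$
For each fixed $k$ and every state, Theorem II.1 of Ref. [17] gives
$$
\sum_{|D|=2k}\langle\gamma_D\rangle^2=O(n^k). \tag{4}
$$
We need only $k\le4$. All implied constants below are absolute.

### C. Trees and networks

A *network* is a connected graph in which every vertex has four legs, labeled $I,X,Y,Z$. Exactly $N+2$ legs are free *terminals*, numbered $0,\dots,N+1$. The others are joined in pairs to form edges. A network with $n+r$ vertices has $r$ independent cycles. We place a qubit at each vertex.

An *even subgraph* $C$ is a set of edges and terminals that uses an even number of legs at every vertex. Let $P(C)$ act on each qubit by the product of the labels used there, ignoring phases. This is the correspondence of Bouchet [18]. It takes symmetric differences to products.

At one vertex, two even sets of legs give anticommuting operators exactly when they share an odd number of legs. Each shared edge is counted at both ends. Hence $P(C)$ and $P(C')$ anticommute exactly when $C$ and $C'$ share an odd number of terminals.

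The *network mapping* takes $\gamma_i$ to be the string of a shortest path from terminal 0 to terminal $i$. The strings of a cycle basis generate $\mathcal S$. They are independent, because a nonempty $C$ with $P(C)=I$ uses all legs at each vertex it meets, and therefore contains the terminals. The case $r=0$ includes all ternary-tree mappings, among them JW, parity, and BK [9,19].

A basis $b$ pairs leg $I$ with leg $b_q$ at vertex $q$, and pairs the other two legs with each other. The string $P(C)$ is diagonal exactly when the legs of $C$ at every vertex form a union of these pairs. Following the pairs divides the network into edge-disjoint closed loops and trails between terminals. The strings $Q\gamma_S$ correspond to the even subgraphs with terminal set $S$. Therefore
$$
S\in G_b\iff S\text{ consists of the ends of two trails of }b. \tag{5}
$$

## III. Limits of group construction

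**Theorem 1 (Lower bounds).** Every mapping with $r$ ancillas and weight $w$ satisfies
$$
L,V=\Omega\!\left(\frac{n^4}{w^2(w+r)^2}\right). \tag{6}
$$
Every network mapping with $r$ ancillas satisfies
$$
L,V=\Omega(n^4/R^2),\qquad R=\min\left\{n,\frac{r+2}{\log_2(r+2)}\right\}. \tag{7}
$$
In particular, $L,V=\Theta(n^4)$ for every ternary-tree mapping.

### A. Terms that rarely share a basis

A single group can contain $\Theta(n^2)$ terms even under JW, so bounding group sizes is insufficient. We instead find a large family of terms that meets every group in a small set. Let $\rho_0=\Pi/2^n$.

**Proposition 1 (Cost of a family of terms).** Suppose $\mathcal T\subseteq\mathcal P$ satisfies $|\mathcal T\cap G_b|\le g$ for every basis $b$.

(a) Every energy estimator that is unbiased on all code states and uses $M$ shots in Pauli bases, chosen adaptively between shots, satisfies
$$
M\operatorname{Var}_{\rho_0}(\hat E)\ge\frac1g\Big(\sum_{S\in\mathcal T}|c_S|\Big)^2. \tag{8}
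$$

(b) Both $L$ and $V$ are at least $|\mathcal T|/g$.

(c) Let $r=0$ and $\epsilon\le1/6$. Estimating all $\langle\gamma_S\rangle$ to error $\epsilon$, with probability at least $2/3$, requires $\Omega(|\mathcal T|/(g\epsilon^2))$ copies under arbitrary adaptive single-qubit measurements.

Appendix A gives the proof. Part (a) covers estimators that use operators absent from the Hamiltonian, such as ghost Pauli products [20]. Parts (a) and (c) extend Theorem 1 to these larger classes of protocols. Taking $\mathcal T=\mathcal P$ and using Eq. (3) also gives $L,V=\Omega(n^2)$ for every mapping.

### B. Mappings of bounded weight

Call a qubit *light* if at most $N/(24w)$ of the $\gamma_i$ act on it, and *heavy* otherwise. There are at most $24w^2$ heavy qubits.

Let $\mathcal T$ contain the sets $S$ in which no two Majorana strings share a light qubit. Each string shares a light qubit with at most $N/24$ others. A union bound over the six pairs in $S$ gives $|\mathcal T|\ge N_P/2$.

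Fix $b$. For a Pauli string $P$, let $\sigma(P)\in\mathbb F_2^{n+r}$ indicate the qubits $q$ on which $P$ is neither $I$ nor $b_q$. This map takes products to sums, and $S\in G_b$ exactly when $\sigma(\gamma_S)\in\sigma(\mathcal S)$. The vectors $\sigma(\gamma_S)$ with $S\in G_b$ therefore span a space of dimension at most $r$. Each has weight at most $4w$. Choosing a basis among them shows that they are all supported on one set $W$ of at most $4wr$ qubits.

Let $U$ be the union of the sets in $\mathcal T\cap G_b$. Take $i\in S\in\mathcal T\cap G_b$ and a light qubit $q\notin W$. At most one member of $S$ acts on $q$, and $\sigma(\gamma_S)_q=0$. Hence $\gamma_i$ acts on $q$ as $I$ or $b_q$.

The strings indexed by $U$ thus commute qubit-wise outside $W$ and the heavy qubits. Their restrictions to the remaining qubits must pairwise anticommute. Since $m$ qubits support at most $2m+1$ pairwise anticommuting strings,
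$$
|U|\le2(24w^2+4wr)+1. \tag{9}
$$
Equation (3) gives $g=O(w^2(w+r)^2)$, and Proposition 1 proves Eq. (6).

### C. Network mappings

Fix integers $48\le h\le N$ and $D\ge0$, and root a spanning tree of the network. We count only terminals $1,\dots,N$.

Repeatedly mark a deepest vertex whose remaining subtree carries more than $N/h$ terminals, and set that subtree aside. This produces at most $h$ marks. Next mark the ends of the $r$ edges outside the spanning tree. Finally mark the branch vertices of the smallest subtree containing all previous marks. There are now at most $2(h+2r)$ marks. Each component of unmarked vertices carries at most $N/h$ terminals and is attached by at most two edges.

Contract these components. The resulting graph has degree at most four and at most $8(h+2r)$ edges. Each node carries at most $4N/h$ terminals.

Let $\mathcal T$ contain the sets whose terminals have pairwise distance greater than $D$ in this graph. A ball of radius $D$ has at most $5^D$ nodes, which bounds the number of excluded sets. A trail between terminals at distance greater than $D$ uses at least $D+1$ edges, so a basis has at most $8(h+2r)/(D+1)$ such trails. By Eq. (5),
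$$
\frac{|\mathcal P\setminus\mathcal T|}{N_P}\le\frac{48\cdot5^D}{h},
\qquad
|\mathcal T\cap G_b|\le\frac{32(h+2r)^2}{(D+1)^2}. \tag{10}
$$

For $N\ge96$, choose $h=\min\{N,r+96\}$ and $D=\lfloor\log_5(h/96)\rfloor$. Then $|\mathcal T|\ge N_P/2$. For $r\le N^2$, Eq. (10) gives $g=O((r+2)^2/\log^2(r+2))$. For every $r$, Eq. (3) gives $g=O(n^2)$. Thus $g=O(R^2)$, which completes the proof of Theorem 1. ∎

### D. Individual Hamiltonians

The tree bound also applies to a specified Hamiltonian. Measure its density by $\eta=\|c\|_1^2/(N_P\|c\|_2^2)$. Take $r=D=0$ and $h=\lceil192/\eta\rceil$ in Eq. (10). If $h>N$, take $\mathcal T=\mathcal P$ and use Eq. (3) instead.

In either case $g=O(\eta^{-2})$, and at most $\eta N_P/4$ terms are excluded. By Cauchy–Schwarz, those terms carry at most half of $\|c\|_1$. Equation (8) gives
$$
\Omega(\eta^2)\,\|c\|_1^2\le\Phi^\star(c,\rho_0)\le\|c\|_1^2. \tag{11}
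$$
For Hamiltonians of constant density under JW or BK, even globally optimal group construction improves the worst-state variance of separate measurement by only a constant factor.

## IV. Construction of QWC measurement groups without ancillas

**Theorem 2 (Subquartic local measurement).** For every $1\le\nu\le n$, there is an ancilla-free mapping of weight at most $\nu+O(\log n)$ with
$$
L=O(n^4\nu^{-1/5}),\qquad V=O(n^4\nu^{-1/10}). \tag{12}
$$
In particular, $\nu=n$ gives $L=O(n^{19/5})$ and $V=O(n^{39/10})$. The mapping and bases do not depend on the Hamiltonian or state, and can be found in expected polynomial time.

### A. Orienting pairs of modes

A *tournament* on $\nu$ modes chooses one of the arcs $u\to v$ and $v\to u$ for each pair. It defines strings
$$
\gamma_{v,X}=X_v\prod_{u\to v}Z_u,\qquad
\gamma_{v,Y}=Y_v\prod_{u\to v}Z_u. \tag{13}
$$
Any two of these anticommute on exactly one qubit, so they form a mapping. A linear order gives JW. Reversing one arc conjugates the mapping by a controlled-$Z$ gate on that pair, so occupation states remain computational basis states up to sign.

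A quartic term on a set $D$ of four distinct modes acts by $X$ or $Y$ on each mode of $D$. On a mode $u\notin D$, it acts by $Z$ if an odd number of arcs lead from $u$ into $D$, and by $I$ otherwise.

Call a family of ordered quadruples of modes *aligned* if the following conditions hold.

1. Each mode has the same position in every quadruple containing it.
2. For each quadruple $D$, every mode of the family outside $D$ has an even number of arcs into $D$.

Sixteen bases measure all terms on the quadruples of an aligned family. They assign $X$ or $Y$ to each of the four positions and $Z$ to all modes outside the family.

We build aligned families from *twin matchings*. These are sets of disjoint pairs such that, between any two pairs, all four arcs point the same way. A mode in one pair then has zero or two arcs into any other pair.

### B. Constructing twin matchings

Let $t=2^\kappa$ with $\kappa\ge1$, and put $d=8\kappa$. The modes are the triples
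$$
(\ell,i,\xi)\in\{0,\dots,t-1\}^2\times\mathbb F_2^d,
$$
so $\nu=t^{10}$. We call $\ell$ the *label* of the mode. Order the modes lexicographically.

Choose independent uniform vectors $p_0,\dots,p_{t-1}$ and $u_{-t+1},\dots,u_{t-1}$ in $\mathbb F_2^d$. Write $\odot$ for the coordinatewise product. A pair $(\ell,i,\xi)$, $(\ell',i',\xi')$ with $\ell<\ell'$ is *reversed* if
$$
(p_i+p_j)\odot(\xi+\xi'+u_{i'-j})=0\quad\text{for some }0\le j<i. \tag{14}
$$
Pairs with equal labels are never reversed. Each arc points from the earlier mode to the later one unless its pair is reversed.

The rule reverses few pairs, but it includes those needed to turn many interleaved matchings into twin matchings at once.

**Proposition 2 (Partition of the pairs).** With probability at least $1/3$, both of the following hold. There are at most $2\nu^2/t^2$ reversed pairs. All pairs of modes can be partitioned into at most $6\nu^2/t$ twin matchings, within each of which all pairs have the same two labels.

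*Proof.* For $i\ne j$ and a uniform vector $u$ independent of $p_i,p_j$,
$$
\Pr[(p_i+p_j)\odot u=0]=(3/4)^d\le t^{-3}, \tag{15}
$$
because $(3/4)^8<1/8$. A fixed pair is therefore reversed with probability at most $t^{-2}$. The expected number of reversed pairs is at most $\nu^2/(2t^2)$.

For labels $\ell<\ell'$, an integer $s$ with $|s|<t$, and vectors $f,z\in\mathbb F_2^d$, form the matching with pairs $\{x_i,y_i\}$, where
$$
x_i=(\ell,\ i,\ f+p_i\odot z),\qquad
y_i=(\ell',\ i+s,\ f+p_i\odot z+z+u_s). \tag{16}
$$
The index ranges over all $i$ with $0\le i<t$ and $0\le i+s<t$.

Every pair with distinct labels lies in exactly one of these matchings. Its parameters are $s=i'-i$, $z=\xi+\xi'+u_s$, and $f=\xi+p_i\odot z$. The number of matchings is
$$
\binom t2(2t-1)4^d\le\nu^2/t.
$$

Fix the parameters and take $j<i$. The lexicographic order gives $x_j\to x_i$ and $y_j\to y_i$. For the pair $(x_i,y_j)$, the left side of Eq. (14), with witness $j$, equals
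$$
(p_i+p_j)\odot(\mathbf 1+p_i+p_j)\odot z=0.
$$
This pair is reversed, so $y_j\to x_i$.

The fourth required arc, $x_j\to y_i$, is present unless $(x_j,y_i)$ is reversed. Call that event a *fault*. A witness $k<j$ for a fault involves the vector $u_{i+s-k}$. Since $i+s-k>s$, this vector is independent of $u_s$ and all the $p$'s, which determine the two modes. Equation (15) bounds the probability of the fault by $t^{-2}$. Each matching therefore has at most $1/2$ faults in expectation.

For each fault, remove one of its two pairs and make that pair a matching by itself. What remains is a twin matching. Also make each of the at most $\nu^2/(2t)$ pairs with equal labels a matching by itself. The expected total is at most $2\nu^2/t$. By Markov's inequality, each of the two claimed bounds fails with probability at most $1/3$. ∎

### C. From matchings to measurement groups

Fix an outcome satisfying Proposition 2, and call its matchings *classes*. We cover all quadruples by $O(\nu^4/t^2)$ aligned families. List each quadruple as $v_1<v_2<v_3<v_4$, with labels $\ell_1\le\ell_2\le\ell_3\le\ell_4$.

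A quadruple is *exceptional* if it contains a reversed pair or has at most two distinct labels. There are $O(\nu^4/t^2)$ of each kind. Give each exceptional quadruple its own family. The others fall into two cases.

*Case $\ell_2<\ell_3$.* The pairs $\{v_1,v_2\}$ and $\{v_3,v_4\}$ lie in classes $A$ and $A'$, and every label of $A$ is smaller than every label of $A'$. Fix two such classes. Say that $e\in A$ and $e'\in A'$ *clash* if a reversed pair joins them. A pair is *exposed* if it clashes with some pair of the other class.

Form one family from all $e\cup e'$ with neither pair exposed. For each exposed pair, form another family by joining it to every pair of the other class with which it does not clash. These families contain every union of two nonclashing pairs.

Each family is aligned. Positions are fixed because $A$ and $A'$ are matchings on disjoint sets of modes. A mode of the family outside $e\cup e'$ has zero or two arcs into the pair from its own class, by the twin property. It has zero or two arcs into the other pair because those arcs follow the label order.

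There are $O(\nu^4/t^2)$ choices of $(A,A')$. Each clash exposes at most two pairs, and distinct clashes give distinct exceptional quadruples. This case therefore uses $O(\nu^4/t^2)$ families in total.

*Case $\ell_1<\ell_2=\ell_3<\ell_4$.* Fix the pair $F=\{v_2,v_3\}$ and the class $A$ containing $\{v_1,v_4\}$. Take all nonexceptional quadruples $F\cup e$ with $e\in A$. Positions are again fixed. A mode of this family outside $F\cup e$ has zero or two arcs into $e$ by the twin property, and zero or two into $F$ by the label order. The family is therefore aligned. There are $O(\nu^2/t)$ choices each for $F$ and $A$.

The total is $O(\nu^4/t^2)=O(\nu^{19/5})$ families. For arbitrary $\nu$, take the smallest admissible $t$ with $t^{10}\ge\nu$ and retain any $\nu$ modes. Restriction preserves alignment and changes only the constant. The bounds in Proposition 2 can be checked in polynomial time, so repeated sampling finds the construction in expected polynomial time.

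### D. Weight and variance

For $\nu=n$, use Eq. (13) and measure the $O(n^3)$ terms on at most three modes separately. This gives $L=O(n^{19/5})$.

For smaller $\nu$, divide the $2n$ Majorana indices into $2\nu$ blocks of odd size $O(n/\nu)$, one for each string in Eq. (13). A block of size $m$ receives $(m-1)/2$ further qubits. On these, a balanced ternary tree provides $m$ anticommuting strings of weight $O(\log n)$ [9]. Tensor each of them with the block's string from Eq. (13). The resulting $2n$ strings pairwise anticommute, act on exactly $n$ qubits, and have weight at most $\nu+O(\log n)$.

For each aligned family and each position, choose $X$ or $Y$ and an index within a block. For every mode in that position, measure both of its blocks in bases that diagonalize the tree strings with that index, where they exist. This takes $O((n/\nu)^4)$ bases per family and covers all terms on four distinct tournament modes. The remaining $O(n^4/\nu)$ terms are measured separately. Hence $L=O(n^4\nu^{-1/5})$.

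A smaller number of groups need not reduce variance for general Pauli Hamiltonians, because terms within a group can be correlated. For fermionic terms, Eq. (4) limits these correlations. Proposition 3 in Appendix B shows that every mapping satisfies $V=O(n^2\sqrt L)$. This completes the proof of Theorem 2. ∎

## V. Construction with ancillas

**Theorem 3 (Tradeoff between ancillas and shots).** For every $r\ge0$, there is a network mapping with at most $r$ ancillas and weight $O(\log n)$ such that
$$
V=O(n^4/R^2),\qquad L=O(n^4R^{-2}\log n). \tag{17}
$$

By Theorem 1, this variance is optimal up to a constant among network mappings. It is optimal up to logarithmic factors among all mappings of polylogarithmic weight. Thus $n/\log n$ ancillas give $V=O(n^2\log^4n)$, and $n\log n$ ancillas give $V=\Theta(n^2)$.

### A. The network

Let $K\ge4$ be the largest power of two with $K\log_2K\le r$ and $K\le N/8$. If none exists, then $R=O(1)$ and a balanced ternary tree suffices. Otherwise $K=\Theta(R)$.

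Divide the $N+2$ terminals into $K$ blocks whose sizes are odd and differ by at most two. Put $\beta=(N+2)/K$. Make each block the leaf set of a balanced ternary tree, and attach the root legs to the inputs of a Beneš network [21]. This network has $2\log_2K-1$ layers of $K/2$ two-by-two switches and realizes every permutation from inputs to outputs.

Regard each switch as a vertex with four legs, and join output $j$ to output $j+K/2$. Both switch settings are leg pairings selected by a Pauli basis. A basis can therefore connect the roots according to any perfect matching. The resulting mapping has weight $O(\log n)$ and $K\log_2K-K+1\le r$ ancillas.

### B. Choosing the bases

Independently in each block $B$, choose a uniform size in $\{1,2,3,4\}$ and a uniform subset $A_B$ of that size. The block's tree has an even subgraph whose ends are $A_B$, together with the root leg when $|A_B|$ is odd. Choose a basis on the tree that diagonalizes the string of this subgraph. Set the switches according to an independent uniform perfect matching of the blocks.

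Call $S$ *selected* if $A_B=S\cap B$ for every block meeting $S$, and the blocks with $|S\cap B|$ odd are matched among themselves. The tree subgraphs and connecting paths then form a diagonal even subgraph with terminal set $S$. Every selected term is therefore measured.

Let $o(S)$ count the blocks with $|S\cap B|$ odd. A specified set of $2k\le8$ blocks is matched within itself with probability $\Theta(K^{-k})$. The selection probability is consequently
$$
\pi_S=\Theta(\beta^{-4}K^{-o(S)/2})=\Omega(K^2/n^4). \tag{18}
$$
By a union bound, $O(n^4K^{-2}\log n)$ independent draws cover $\mathcal P$ with positive probability. Proposition 4 in Appendix B shows that the same distribution gives $V=O(n^4/K^2)$. This proves Theorem 3. ∎

## VI. Conclusion

Local Pauli measurements do not force quartic sampling cost. Allow at most $r$ ancillas and weight at most $w$, where $w\ge C\log n$ for a sufficiently large constant $C$. Theorems 1–3 show that the best achievable $L$ and $V$ are $n^{4-o(1)}$ exactly when $r+w=n^{o(1)}$. When $w=n^{o(1)}$ and $r\le n$, both equal $n^{4+o(1)}/(r+1)^2$.

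The variance lower bounds use the maximally mixed code state. They leave room for larger gains on particular states or sparse Hamiltonians, where covariance-guided construction [6] remains relevant. The upper bounds count shots and exclude the cost of preparing the encoded state. The ancilla-free construction is asymptotic: its smallest full instance has $2^{10}$ modes, and we claim no advantage at present molecular sizes.

The optimal exponent without ancillas remains open. For the number of bases it lies between $2$ and $19/5$.

## Appendix A: Information per shot

*Proof of Proposition 1.* (a) Define
$$
\rho_\theta=\rho_0\Big(I+\theta\sum_{S\in\mathcal T}\operatorname{sgn}(c_S)\gamma_S\Big).
$$
A nonempty even monomial anticommutes with each of its own Majorana factors, and these commute with $\rho_0$. Its expectation in $\rho_0$ is therefore zero. It follows that $\rho_\theta$ is a code state for small $|\theta|$, with energy $\theta\sum_{S\in\mathcal T}|c_S|$.

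Let $\phi$ be a vector of the basis $b$. Expanding $\Pi=2^{-r}\sum_{Q\in\mathcal S}Q$ shows that $\langle\phi|\Pi\gamma_S|\phi\rangle=0$ for $S\notin G_b$. For $S\in G_b$, it equals $\chi_S(\phi)\langle\phi|\Pi|\phi\rangle$, where $\chi_S=\pm1$ is the measured value. The outcome distribution is thus
$$
p_\theta(\phi)=p_0(\phi)\Big(1+\theta\sum_{S\in\mathcal T\cap G_b}\operatorname{sgn}(c_S)\chi_S(\phi)\Big). \tag{A1}
$$
Under $p_0$, the $\chi_S$ have mean zero and are orthonormal. The Fisher information at $\theta=0$ is at most $g$ per shot, conditional on any earlier outcomes. The total is at most $Mg$, and the Cramér–Rao inequality gives Eq. (8).

(b) Covering $\mathcal T$ requires at least $|\mathcal T|/g$ bases. Designs with rational shot fractions are among the estimators in part (a), so the right side of Eq. (8) also bounds $\Phi^\star(c,\rho_0)$ from below. Take $c$ to be the normalized indicator of $\mathcal T$.

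(c) We follow the testing method of Ref. [22], restricted to product measurements. Refining outcomes loses no information, so assume that each measurement effect on a copy is proportional to a pure product state $\phi$.

Draw a basis by choosing $X,Y,Z$ independently on each qubit, with probabilities equal to the squared components of its Bloch vector in $\phi$. Then $\langle\gamma_S\rangle_\phi^2=\Pr[S\in G_b]$. Hence
$$
\sum_{S\in\mathcal T}\langle\gamma_S\rangle_\phi^2\le g. \tag{A2}
$$

Let $\mathbb P_0$ and $\mathbb P_S$ be the transcript distributions for $\rho_0$ and $\rho_0(I+3\epsilon\gamma_S)$. The likelihood ratio for one copy is $1+3\epsilon\langle\gamma_S\rangle_\phi$, with conditional mean one under $\mathbb P_0$. For $|x|\le1/2$, we have $-\ln(1+x)\le-x+x^2$. The chain rule and Eq. (A2) give
$$
\sum_{S\in\mathcal T}D_{\rm KL}(\mathbb P_0\|\mathbb P_S)\le9\epsilon^2Mg.
$$
A successful protocol makes each of the corresponding total variation distances at least $1/3$. By Pinsker's inequality, each summand is at least $2/9$. Thus $M\ge2|\mathcal T|/(81g\epsilon^2)$. ∎

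## Appendix B: Variance on arbitrary states

**Proposition 3 (Variance from a cover).** Every mapping satisfies $V=O(n^2\sqrt L)$.

*Proof.* Assign each term to one of $L$ covering bases. Let $c_b$ be the corresponding part of $c$. Let $M_b$ have entries $\langle\gamma_S\gamma_{S'}\rangle$ for the terms assigned to $b$. This matrix dominates their covariance matrix. Optimal shot allocation and Cauchy–Schwarz give
$$
\Phi^\star\le\Big(\sum_b\sqrt{c_b^TM_bc_b}\Big)^2
\le\|c\|_2^2\sum_b\|M_b\|_F
\le\|c\|_2^2\sqrt L\Big(\sum_{S,S'\in\mathcal P}\langle\gamma_{S\triangle S'}\rangle^2\Big)^{1/2}. \tag{B1}
$$
A set of size $8-2j$ equals $S\triangle S'$ for $O(n^j)$ pairs. By Eq. (4), the last sum is $\sum_{j=0}^4O(n^jn^{4-j})=O(n^4)$. ∎

**Proposition 4 (Variance of the network design).** The mapping of Section V satisfies $\Phi^\star(c,\rho)=O(n^4/K^2)\|c\|_2^2$ for every $c$ and $\rho$.

*Proof.* Give each random choice of Section V B a shot fraction $a$ equal to its probability. Assign the coefficient $ac_S/\pi_S$ to each selected term. These coefficients sum to $c$. Merging choices that give the same basis cannot increase the objective, by convexity.

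Let $\pi_{SS'}$ be the probability that both $S$ and $S'$ are selected. Bounding variances by second moments gives
$$
\Phi^\star\le\sum_{S,S'}\frac{\pi_{SS'}}{\pi_S\pi_{S'}}\,|c_Sc_{S'}|\,|\langle\gamma_{S\triangle S'}\rangle|. \tag{B2}
$$

Suppose $|S\cap S'|=j$ and $\pi_{SS'}>0$. The two sets agree on every block that meets both. Hence
$$
o(S\cup S')=o(S)+o(S')-o(S\cap S')\ge o(S)+o(S')-j.
$$
Joint selection fixes the chosen subset in every block meeting $S\cup S'$, and requires the odd blocks of this union to be matched among themselves. Therefore $\pi_{SS'}=O(\beta^{j-8}K^{-o(S\cup S')/2})$. With $\Lambda=\beta^2K$, Eq. (18) gives
$$
\frac{\pi_{SS'}}{\pi_S\pi_{S'}}=O(\Lambda^{j/2}). \tag{B3}
$$

Fix a set $J$ of size $j$. Each symmetric difference arises from at most 70 pairs with $S\cap S'=J$. Cauchy–Schwarz and Eq. (4) yield
$$
\sum_{S\cap S'=J}|c_Sc_{S'}|\,|\langle\gamma_{S\triangle S'}\rangle|
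=O(n^{(4-j)/2})\sum_{S\supseteq J}c_S^2.
$$
Summing over $J$ counts each $c_S^2$ at most six times. Since $n\le\Lambda=O(n^2/K)$,
$$
\Phi^\star=O\Big(\sum_{j=0}^4\Lambda^{j/2}n^{(4-j)/2}\Big)\|c\|_2^2=O(n^4/K^2)\|c\|_2^2. \qquad ∎
$$

## References

[1] V. Verteletskyi, T.-C. Yen, and A. F. Izmaylov, J. Chem. Phys. **152**, 124114 (2020).

[2] X. Bonet-Monroig, R. Babbush, and T. E. O'Brien, Phys. Rev. X **10**, 031064 (2020).

[3] A. Zhao, N. C. Rubin, and A. Miyake, Phys. Rev. Lett. **127**, 110504 (2021).

[4] R. King, D. Gosset, R. Kothari, and R. Babbush, Triply efficient shadow tomography, arXiv:2404.19211.

[5] T.-C. Yen, A. Ganeshram, and A. F. Izmaylov, npj Quantum Inf. **9**, 14 (2023).

[6] T. Zhao, Q. Yao, M. Sun, and H. Li, From optimization to construction: Expanding quantum measurement designs, arXiv:2611.14986.

[7] F. Zahariev and V.-A. Glezakou, Certified bounds on the measurement cost of molecular Hamiltonians, arXiv:2607.16866.

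[8] L. Clinton *et al.*, Towards near-term quantum simulation of materials, arXiv:2205.15256.

[9] Z. Jiang, A. Kalev, W. Mruczkiewicz, and H. Neven, Quantum **4**, 276 (2020).

[10] D. McNulty, S. Calegari, and M. Oszmaniec, Optimal fermionic joint measurements for estimating non-commuting Majorana observables, arXiv:2402.19349.

[11] N. Alon, A. Moitra, and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, arXiv:1111.0253, Section 2.2.

[12] K. Setia, S. Bravyi, A. Mezzacapo, and J. D. Whitfield, Superfast encodings for fermionic quantum simulation, arXiv:1810.05274.

[13] R. W. Chien and J. D. Whitfield, Custom fermionic codes for quantum simulation, arXiv:2009.11860.

[14] J. Bringewatt and Z. Davoudi, Parallelization techniques for quantum simulation of fermionic systems, arXiv:2207.12470.

[15] R. Raussendorf, D. E. Browne, and H. J. Briegel, Phys. Rev. A **68**, 022312 (2003).

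[16] D. K. Ray-Chaudhuri and R. M. Wilson, Osaka J. Math. **12**, 737 (1975).

[17] E. R. Anschuetz, C.-F. Chen, B. T. Kiani, and R. King, Strongly interacting fermions are non-trivial yet non-glassy, arXiv:2408.15699. See also W. Linz, L-systems and the Lovász number, arXiv:2402.05818.

[18] A. Bouchet, J. Combin. Theory Ser. B **45**, 58 (1988).

[19] A. Miller, Z. Zimborás, S. Knecht, S. Maniscalco, and G. García-Pérez, The Bonsai algorithm: Grow your own fermion-to-qubit mapping, arXiv:2212.09731.

[20] S. Choi, T.-C. Yen, and A. F. Izmaylov, J. Chem. Theory Comput. **18**, 7394 (2022).

[21] V. E. Beneš, Bell Syst. Tech. J. **43**, 1641 (1964).

[22] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, in *Proc. 62nd IEEE FOCS* (2022), p. 574.
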